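# Sample-Size-Free Convergence of the Concave-inexact-convex Procedure for Indefinite Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Indefinite kernel logistic regression (IKLR) is a non-convex model that can be trained by the concave-inexact-convex procedure (CCICP). The existing convergence theorem requires a small inexact parameter and a large regularization parameter. This paper removes both requirements. For every kernel matrix and every inner termination rule, CCICP with gradient descent either converges to a stationary point or diverges geometrically, and an explicit test detects divergence. Until the test is triggered, only $O(\delta^{-1}\log^r(1/\delta))$ iterates have normalized gradient above $\delta$, where $r$ counts the strongly negative eigenvalues. For a bounded kernel, this bound is uniform in the data and the sample size. It improves on the order $\delta^{-2}$, which is tight for general difference-of-convex programs. A stabilized variant, which never diverges, obeys a similar bound in the deterministic and stochastic settings. Finally, we construct instances that need $\delta^{-1}\log^{r-2-o(1)}(1/\delta)$ iterations.

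## I. Introduction

Kernel methods describe data through pairwise similarities. Many useful similarities, including alignment scores and geodesic Gaussian kernels, are symmetric but not positive definite [2], [3]. Their theory is set in reproducing kernel Kreĭn spaces [4], [5]. Their algorithms either modify the spectrum or work on a non-convex problem.

Liu, Huang, Gong, Yang and Suykens [1] took the second route for logistic regression. They split the kernel matrix as $K=K_+-K_-$, applied the concave-convex procedure (CCCP) [6], and stopped gradient descent early on each sub-problem. Their Theorem 1 states that the limit point of this method, CCICP-GD, is stationary if the inexact parameter satisfies

$$\epsilon<\lambda(\|K_+\|-\|K_-\|)-\frac{\|K\|^2}{4n}.\tag{1}$$

Here $n$ is the sample size and $\lambda$ is the regularization parameter. Condition (1) forces $\lambda>\|K\|/(4n)$. Moreover, it does not ensure that a limit point exists, as Section IV-B shows.

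The other available guarantees fall into two groups. The first consists of uniform complexity bounds. For smooth difference-of-convex objectives that are bounded below, CCCP reaches gradient norm $\delta$ in $O(\delta^{-2})$ iterations, and this exponent is tight [7]–[9]. Even with higher-order smoothness, deterministic first-order methods can need $\delta^{-8/5}$ steps when the dimension is unrestricted [10].

The second group uses Łojasiewicz-type inequalities to prove that bounded sequences converge [11]–[13]. Josz [14] obtains an $o(1/k)$ bound on the smallest gradient along gradient descent for definable functions with bounded trajectories. Wang and Yao [15] treat bounded sequences for $\ell_1$-regularized IKLR and derive a local linear rate from a Łojasiewicz exponent $1/2$. In this group, the constants depend on the instance, and hence on the sample, in an uncontrolled way.

The IKLR objective is unbounded below whenever $K$ has a negative eigenvalue, and its dimension is $n$. We address both difficulties, with the following contributions.

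1. Condition (1) is removed. For every $K$, $\lambda$ and $\epsilon$, CCICP-GD converges to a stationary point if and only if an explicit divergence test is never triggered (Theorem 1).
2. The number of iterates before the test is triggered whose gradient exceeds $\delta$ is $O(\delta^{-1}\log^r(1/\delta))$, with explicit constants free of $n$ (Theorem 1). A similar bound holds for a variant that cannot diverge (Theorem 2).
3. The factor $\delta^{-1}$ is optimal, and the power of the logarithm cannot be lowered below $r-2$ (Theorem 3).

The proofs use the finite-dimensional reduction of Amann [16], Yomdin's idea of measuring near-critical values through polynomial approximation [17], [18], and a variant of the curve construction of D'Acunto and Kurdyka [19]. The new steps are a reduction whose analytic estimates are free of $n$, a spectral control of the inexact iterates, and the hard instances.

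Section II reviews the model, and Section III studies its near-stationary values. Section IV analyses the algorithms. Section V gives the lower bound, and Section VI concludes.

## II. Review: Indefinite Kernel Logistic Regression

Let $K$ be a real symmetric $n\times n$ matrix, $y\in\{\pm1\}^n$ and $\lambda>0$. Put $\ell(z)=\ln(1+e^{-z})$ and $s(z)=-\ell'(z)=1/(1+e^z)$. Scalar functions act on vectors entrywise. The IKLR objective is

$$F=\frac1n\sum_{i=1}^n\ell\big(y_i(K\alpha)_i\big)+\frac\lambda2\alpha^\top K\alpha .$$

The decomposition in [1] is $K_\pm=\frac12(|K|\pm K)+\tau I$, where $|K|=(K^2)^{1/2}$. We allow any $\tau>0$. Linearizing the concave part at $\alpha_k$ gives the convex sub-problem

$$\mathcal F_k=F+\tfrac\lambda2(\alpha-\alpha_k)^\top K_-(\alpha-\alpha_k).$$

To compare different sample sizes, let $Y=\operatorname{diag}(y)$ and set

$$\beta=n\lambda Y\alpha,\qquad Q=\frac{YKY}{n\lambda},\qquad Q_\pm=\frac{YK_\pm Y}{n\lambda},\qquad \bar\tau=\frac{\tau}{n\lambda}.$$

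Gradients in $\beta$ are taken with respect to $\langle u,v\rangle=u^\top v/n$, whose norm is $\|\cdot\|_n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Then

$$F(\beta)=\frac1n\sum_i\ell((Q\beta)_i)+\frac12\langle\beta,Q\beta\rangle,\qquad \nabla F(\beta)=Q\rho(\beta),$$

where $\rho(\beta)=\beta-s(Q\beta)$. This is only a change of units. We have $\|\nabla_\alpha F\|=\lambda\sqrt n\,\|\nabla F\|_n$, and a gradient step of size $\eta$ in $\alpha$ is a step of size $n\lambda^2\eta$ in $\beta$.

Our bounds depend on two quantities:

$$B\ge\max\Big\{2,\ \frac{\max_{i,j}|K_{ij}|}{\lambda}\Big\},\qquad r=\#\{\text{eigenvalues of }K\text{ below }-2n\lambda\}.$$

Since $|Q_{ij}|\le B/n$, the squared eigenvalues of $Q$ sum to at most $B^2$, and

$$\|Qx\|_\infty\le B\|x\|_n,\qquad \|Q\|\le B,\qquad r\le B^2/4.\tag{2}$$

Thus a bounded kernel gives bounds on $B$ and $r$ that do not depend on the sample. For $0<\delta\le1$, define

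$$\Lambda(\delta)=\big(66B^4\log_2(16B/\delta)\big)^r .$$

## III. Near-Stationary Values of the IKLR Model

This section shows that the values of $F$ at points of small gradient form a set of small measure. We first reduce the model to $r$ variables and then approximate it by polynomials.

**Definition 1.** A *band* of scale $m\in\{2^j:j\in\mathbb Z\}$ is a nonzero spectral projection $E$ of $Q$ for the interval $(m/2,m]$ (a positive band) or $[-m,-m/2)$ (a negative band). A vector $\beta$ is *$R$-bounded* if $\|E\beta\|_n\le R$ for every band $E$.

Let $P$ be the spectral projection of $Q$ for $(-\infty,-2)$, and let $U$ be its $r$-dimensional range. Put $Q'=Q(I-P)$. Then $Q'\succeq-2I$, and $Q'$ satisfies the first two bounds in (2).

**Lemma 1.** *If $W$ is diagonal with entries in $[0,1/4]$, then $(I+Q'W)^{-1}$ exists and has operator norm at most $B$ on $\mathbb C^n$, for both $\|\cdot\|_n$ and $\|\cdot\|_\infty$.*

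*Proof.* The matrix $M=I+W^{1/2}Q'W^{1/2}$ satisfies $M\succeq I/2$, and

$$(I+Q'W)^{-1}x=x-Q'W^{1/2}M^{-1}W^{1/2}x.$$

The last term has maximum norm at most $B\|x\|_n/2$. Now use $\|\cdot\|_n\le\|\cdot\|_\infty$ and $1+B/2\le B$. ∎

For $u\in U$, consider the equation

$$z=Qu+Q's(z).\tag{3}$$

It has a solution, by Brouwer's theorem applied to $b\mapsto s(Qu+Q'b)$ on $[0,1]^n$. Since $-1/4\le s'\le0$, the difference of two solutions is annihilated by a matrix $I+Q'W$ as in Lemma 1. So the solution $z(u)$ is unique. Define

$$\hat\beta(u)=u+(I-P)s(z(u)),\qquad \Psi(u)=F(\hat\beta(u)),$$

and note that $Q\hat\beta(u)=z(u)$.

**Lemma 2.** *The function $\Psi$ is analytic, and*

$$\nabla\Psi(u)=\nabla F(\hat\beta(u))=Q\big(u-Ps(z(u))\big)\in U.\tag{4}$$

*Let $\|u_0\|_n\le2$ and $0<\delta\le1$. The Taylor polynomial $p$ of $\Psi$ at $u_0$ of degree $d=\lceil\log_2(8B/\delta)\rceil$ satisfies $|\Psi-p|\le\delta$ and $\|\nabla\Psi-\nabla p\|_n\le\delta$ on the ball of radius $1/(8B^4)$ about $u_0$.*

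*Proof.* On the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^z\ge0$. Hence $|s|$, $|1-s|$ and $|1-2s|$ are at most $1$ there, and so is $|s''|=|s(1-s)(1-2s)|$.

Fix any $u_0\in U$. Put $z_0=z(u_0)$, $W=\operatorname{diag}(-s'(z_0))$ and $N(w)=s(z_0+w)-s(z_0)+Ww$. With $u=u_0+\zeta$ and $z=z_0+w$, equation (3) becomes

$$w=(I+Q'W)^{-1}\big(Q\zeta+Q'N(w)\big).\tag{5}$$

Let $a=1/(2B^2)$. On the complex polydisc $\|w\|_\infty\le a$, the map $N$ is $a$-Lipschitz and bounded by $a^2/2$. Take $\zeta$ in the complexification of $U$ with $\|\zeta\|_n<1/(4B^4)$. By Lemma 1 and (2), the right side of (5) is $\frac12$-Lipschitz in $w$ and has maximum norm at most

$$B^2(\|\zeta\|_n+a^2/2)\le 3a/4.$$

Its Picard iterates from $0$ therefore converge uniformly. They are holomorphic in $\zeta$ and real for real $\zeta$. So $z(u)$ extends holomorphically to this ball, with entries in the strip.

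We have $\nabla F(\hat\beta)=Q(u-Ps(z))\in U$ and $\hat\beta(u)-u\in U^\perp$. The chain rule gives (4).

If $\|u_0\|_n\le2$, the right side of (4) is bounded by $4B$ on the complex ball. By Cauchy's estimate on complex lines, its homogeneous part of degree $j$ is at most $4B\,2^{-j}$ on the ball of half the radius. There $\|\nabla\Psi-\nabla p\|_n\le8B\,2^{-d}\le\delta$. Integration from $u_0$ gives $|\Psi-p|\le\delta$. ∎

**Lemma 3.** *Let $R\ge2$ and $0<\delta\le1$. If $\beta$ is $R$-bounded and $\|\nabla F(\beta)\|_n\le\delta$, then $u=P\beta$ satisfies*

$$\|u\|_n\le2,\qquad \|\nabla\Psi(u)\|_n\le B^2\delta,\qquad |F(\beta)-\Psi(u)|\le3B^2R^2\delta.$$

*Proof.* Write $\rho=\rho(\beta)$. Since $\|Q\rho\|_n\le\delta$, we have $\|P\rho\|_n\le\delta/2$, and hence $\|u\|_n\le2$.

Let $v=\beta-\hat\beta(u)\in U^\perp$ and $e=Qv$. By the mean value theorem, $s(Q\beta)-s(z(u))=-We$ with $W$ as in Lemma 1. Thus

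$$v=(I-P)(\rho-We),\qquad e=Q'(\rho-We),\qquad \nabla\Psi(u)=QP(\rho-We).$$

The second identity and Lemma 1 give $\|e\|_n\le B\delta$. The third then gives $\|\nabla\Psi(u)\|_n\le\delta+B^2\delta/4\le B^2\delta$.

By (4), $\nabla F(\hat\beta(u))\perp v$. Taylor's formula yields

$$F(\beta)-\Psi(u)=\tfrac12\langle v,e\rangle+\theta,\qquad 0\le\theta\le\|e\|_n^2/8.$$

The first two identities give

$$\langle v,e\rangle=\langle\rho,Q'\rho\rangle-\langle Q'\rho,We\rangle-\langle We,e\rangle.$$

Therefore

$$|F(\beta)-\Psi(u)|\le\tfrac12\langle\rho,|Q|\rho\rangle+\tfrac14B^2\delta^2.\tag{6}$$

Choose a power of two $m\in[\delta,2\delta)$. Eigenvalues of modulus above $m$ contribute at most $\delta^2/m\le\delta$ to $\langle\rho,|Q|\rho\rangle$. Since $\rho$ is $(R+1)$-bounded, the others contribute at most

$$2(R+1)^2(m+m/2+\cdots)\le18R^2\delta.$$

Substituting in (6) and using $B,R\ge2$ proves the last claim. ∎

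The next lemma is an explicit form of Yomdin's quantitative Sard theorem [17], [18].

**Lemma 4.** *Let $p$ be a polynomial of degree at most $d$ on $\mathbb R^r$, where $d,r\ge1$, and let $g,h>0$. The numbers within distance $h$ of*

$$\{p(x):\|x\|\le1,\ \|\nabla p(x)\|\le g\}$$

*form a set of measure at most $(8rg+4h)(2d)^r$.*

*Proof.* The polynomial map

$$G(x,w)=x+g^{-2}\nabla^2p(x)\nabla p(x)-h^{-1}w\nabla p(x)$$

from $\mathbb R^{r+1}$ to $\mathbb R^r$ has degree at most $2d$. By Sard's theorem it has a regular value $a$ with $\|a\|\le1/3$. Hence $\Gamma=G^{-1}(a)$ is a smooth curve.

Let $v$ belong to the set in the statement. The coercive function

$$\|x-a\|^2+g^{-2}\|\nabla p(x)\|^2+h^{-2}(p(x)-v)^2$$

has minimum less than $4$. At a minimizer $x$, put $w=(v-p(x))/h$. The first-order condition is $G(x,w)=a$. Thus $v$ lies in the image under $p(x)+hw$ of

$$\Gamma_0=\{(x,w)\in\Gamma:\|x-a\|<2,\ \|\nabla p(x)\|<2g,\ |w|<2\}.$$

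This image has measure at most

$$2g\sum_{j=1}^r\int_{\Gamma_0}|dx_j|+h\int_{\Gamma_0}|dw|.$$

Consider any one of the $r+1$ coordinates. Almost every value of it is regular on $\Gamma$. The corresponding fibre consists of nondegenerate solutions of $r$ polynomial equations in $r$ unknowns. By Bézout's theorem it has at most $(2d)^r$ points. On $\Gamma_0$ the coordinate ranges within an interval of length $4$, so each integral is at most $4(2d)^r$. ∎

**Proposition 1.** *Let $R\ge2$ and $0<\delta\le1$. Let $\mathcal V_R(\delta)$ be the union of the intervals $[F(\beta)-2\delta,F(\beta)+2\delta]$ over all $R$-bounded $\beta$ with $\|\nabla F(\beta)\|_n\le\delta$. Then*

$$\operatorname{Leb}\mathcal V_R(\delta)\le14B^2R^2\,\delta\,\Lambda(\delta).$$

*Proof.* If $r=0$, then $\Psi$ takes one value and Lemma 3 suffices. Otherwise, a volume argument covers $\{u\in U:\|u\|_n\le2\}$ by at most $(1+32B^4)^r\le(33B^4)^r$ balls of radius $1/(8B^4)$ centred in this set.

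On each ball take the polynomial of Lemma 2, and rescale the ball to the unit ball of $\mathbb R^r$. Suppose that $\beta$ is as in the statement and $P\beta$ lies in this ball. By Lemmas 2 and 3, the rescaled polynomial has gradient at most $(B^2+1)\delta/(8B^4)\le\delta$ at the corresponding point. Its value there differs from $F(\beta)$ by at most $(3B^2R^2+1)\delta$.

Apply Lemma 4 with $g=\delta$ and $h=(3B^2R^2+3)\delta$. By (2), $8rg+4h\le14B^2R^2\delta$. Sum over the balls and use $d\le\log_2(16B/\delta)$. ∎

## IV. CCICP Optimization for IKLR

This section specifies the procedures and then proves their convergence.

### A. CCICP in the IKLR Model

Outer iteration $k$ starts at $\beta^{(0)}=\beta_k$, takes $T_k$ inner steps of sizes $\gamma_{k,t}$, and returns $\beta_{k+1}=\beta^{(T_k)}$. For a fixed $\gamma\in(0,1]$, we require

$$1\le T_k<\infty,\qquad 0\le\gamma_{k,t}\le1/L,\qquad \gamma_{k,0}\ge\gamma,\tag{7}$$

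where $L$ is the smoothness constant given below. The numbers $T_k$ are otherwise arbitrary, so every inexact parameter $\epsilon$ is allowed. The geometrically decaying steps of [1] are allowed if the decay restarts at each outer iteration.

*1) Solving with CCICP-GD.* The method of [1] is gradient descent on $\mathcal F_k$:

$$\beta^{(t+1)}=\beta^{(t)}-\gamma_{k,t}\big(Q_+\beta^{(t)}-Q_-\beta_k-Qs(Q\beta^{(t)})\big).\tag{8}$$

Here $L=\|Q_+\|+\|Q\|^2/4$. If $\tau\le2\|K\|$, then $L\le3B+B^2/4$, so $\gamma$ can be chosen independently of $n$.

*2) Solving with stabilized CCICP.* One can instead freeze the negative part of the classifier inside the loss. The sub-problem is then an ordinary kernel logistic regression with an offset:

$$\frac1n\sum_i\ell\big((Q_+\beta-Q_-\beta_k)_i\big)+\frac12\langle\beta,Q_+\beta\rangle.$$

Its gradient in the inner product $\langle\cdot,Q_+\cdot\rangle$ gives the step

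$$\beta^{(t+1)}=\beta^{(t)}-\gamma_{k,t}S_{k,t}\big(\beta^{(t)}-s(Q_+\beta^{(t)}-Q_-\beta_k)\big).\tag{9}$$

Here $L=1+\|Q_+\|/4$ and $\beta_0\in[0,1]^n$, for example $\beta_0=0$. In the GD version, $S_{k,t}=I$. In the SGD version, $S_{k,t}$ projects onto one uniformly random coordinate, independent of the past, and the step sizes and stopping decisions use only past samples.

The update (9) is a generalized conditional gradient step on the dual sub-problem [20]. Its coordinate form is the dual-free update of [21].

### B. Analysis of CCICP-GD

We first describe the iterates band by band.

**Lemma 5.** *Assume (7) and (8). Let $E$ be a band of scale $m$, and let $R\ge2$.*

1. *If $E$ is positive and $\|E\beta_k\|_n\le R$, then $\|E\beta_{k+1}\|_n\le R$.*
2. *If $E$ is negative and $\|E\beta_k\|_n>2$, then*
$$\|E\beta_{k+1}\|_n-2\ge(1+\gamma m/2)(\|E\beta_k\|_n-2).$$
3. *The component of $\beta_k$ in $\ker Q$ is constant.*

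*Proof.* Write $x_t=E\beta^{(t)}$, $s_t=s(Q\beta^{(t)})$ and $\gamma_t=\gamma_{k,t}$. Note that $\|s_t\|_n\le1$.

On a positive band, (8) reads

$$x_{t+1}=\big(I-\gamma_t(Q+\bar\tau I)\big)x_t+\gamma_t\bar\tau x_0+\gamma_tQEs_t.$$

The first matrix has eigenvalues in $[0,1-\gamma_t(m/2+\bar\tau)]$ on this band. By induction, $\|x_{t+1}\|_n\le R-\gamma_tm(R/2-1)\le R$.

On a negative band, (8) reads

$$x_{t+1}-x_0=(1-\gamma_t\bar\tau)(x_t-x_0)+\gamma_t|Q|(x_0-Es_t).$$

Consequently

$$x_t=x_0+|Q|(c_tx_0-Ev_t),\tag{10}$$

where $c_0=0$, $c_{t+1}=(1-\gamma_t\bar\tau)c_t+\gamma_t$, and $v_t$ is a nonnegative combination of $s_0,\dots,s_{t-1}$ with total weight $c_t$. Since $1-\bar\tau c_t=\prod_{j<t}(1-\gamma_j\bar\tau)$, the sequence $c_t$ is nondecreasing. So $c_t\ge\gamma$ for $t\ge1$. By (10),

$$\|x_t\|_n\ge(1+c_tm/2)\|x_0\|_n-c_tm,$$

which proves the second claim.

On $\ker Q$, the recursion is $x_{t+1}-x_0=(1-\gamma_t\bar\tau)(x_t-x_0)$, so $x_t=x_0$. ∎

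The following fact is due to Absil, Mahony and Andrews [11]. We recall the argument.

**Lemma 6.** *Let $\phi$ be real analytic near a compact set containing all $x_k$. Suppose that, for some $c>0$,*

$$\phi(x_k)-\phi(x_{k+1})\ge c\big(\|\nabla\phi(x_k)\|^2+\|x_{k+1}-x_k\|^2\big).$$

*Then $x_k$ converges to a stationary point of $\phi$.*

*Proof.* Summation shows that $\nabla\phi(x_k)\to0$. Let $x^*$ be a limit point, so that $v_k=\phi(x_k)-\phi(x^*)\downarrow0$. If some $v_k$ vanishes, the sequence is eventually constant. Otherwise, use the Łojasiewicz inequality $|\phi-\phi(x^*)|^\vartheta\le C\|\nabla\phi\|$, valid in a ball about $x^*$ for some $\vartheta\in(0,1)$. For $x_k$ in this ball, concavity gives

$$\|x_{k+1}-x_k\|\le C'(v_k^{1-\vartheta}-v_{k+1}^{1-\vartheta}).$$

Summing from an iterate close enough to $x^*$ shows that the sequence stays in the ball and has finite length. ∎

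We can now state the main result.

**Theorem 1.** *Let $K$, $y$, $\lambda>0$, $\tau>0$ and $\beta_0$ be arbitrary, and let $\{\beta_k\}$ be generated by CCICP-GD under (7). Put $R=\max\{2,\|\beta_0\|_n\}$ and*

$$k^*=\inf\{k:\|E\beta_k\|_n>2\text{ for some negative band }E\}.$$

1. *If $k^*=\infty$, the whole sequence converges to a stationary point of $F$.*
2. *If $k^*<\infty$, then $\|\beta_k\|_n\to\infty$ at least geometrically, and $F(\beta_k)\to-\infty$.*
3. *In both cases, for every $0<\delta\le1$,*

$$\#\{k<k^*:\|\nabla F(\beta_k)\|_n>\delta\}\le\frac{240B^2R^2}{\gamma\delta}\Big(66B^4\log_2\frac{16B}{\delta}\Big)^r.\tag{11}$$

*In particular, every limit point is stationary, whatever the value of $\epsilon$.*

*Proof.* Put $g_k=\|\nabla F(\beta_k)\|_n$. The functions $\mathcal F_k$ and $F$ have the same value and gradient at $\beta_k$. The first inner step lowers $\mathcal F_k$ by at least $\gamma g_k^2/2$, and later steps do not raise it. Since $Q_-\succeq\bar\tau I$,

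$$F(\beta_{k+1})\le F(\beta_k)-\frac\gamma2g_k^2-\frac{\bar\tau}2\|\beta_{k+1}-\beta_k\|_n^2.\tag{12}$$

By Lemma 5, $\beta_k$ is $R$-bounded for all $k<k^*$. There are finitely many bands, and the component in $\ker Q$ is constant. So if $k^*=\infty$, the sequence is bounded, and Lemma 6 proves claim 1.

If $k^*<\infty$, Lemma 5 gives geometric growth in a negative band $E$, say of scale $m$. For $k\ge k^*$ we have $g_k\ge\frac m2(\|E\beta_k\|_n-1)\ge m/2$. Then (12) proves claim 2.

For claim 3, we first count the large gradients. Every band has scale below $2B$. Hence an $R$-bounded $\beta$ satisfies $\langle\beta,|Q|\beta\rangle\le8BR^2$ and $\|Q\beta\|_n\le3BR$. Since $0\le\ell(z)\le1+|z|$, it follows that

$$-4BR^2\le F(\beta)\le6BR^2.\tag{13}$$

By (12), at most $1+20BR^2/\gamma\le11B^2R^2/\gamma$ indices $k<k^*$ have $g_k>1$.

Next let $\delta_j=2^{-j}$ for $j\ge0$, and let $N_j$ count the indices $k<k^*$ with $\delta_j/2<g_k\le\delta_j$. By (12), the corresponding intervals

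$$[F(\beta_k)-\gamma g_k^2/2,\ F(\beta_k)]$$

have disjoint interiors. Each has length at least $\gamma\delta_j^2/8$ and lies in $\mathcal V_R(\delta_j)$. Proposition 1 gives

$$N_j\le\frac{112B^2R^2\Lambda(\delta_j)}{\gamma\delta_j}.$$

Only the scales $\delta_j>\delta$ matter. For these, $\Lambda(\delta_j)\le\Lambda(\delta)$ and $\sum1/\delta_j\le2/\delta$. Adding the counts proves (11). ∎

**Remark 1 (comparison).** Let $\mu_+$ and $\mu_-$ be the norms of the positive and negative parts of $K$. Condition (1) implies $\mu_-<\mu_+-\mu_+^2/(4n\lambda)\le n\lambda$. It therefore covers only part of the case $r=0$.

Inequalities (12) and (13) also give the usual bound $1+20BR^2/(\gamma\delta^2)$, which can be smaller than (11) at coarse accuracy. Bound (11) is smaller for all $\delta$ below a threshold that does not depend on $n$.

**Remark 2 (divergence occurs under (1)).** Take $n=2$, $\lambda=1$ and $K=\operatorname{diag}(2,-1)$, so that (1) reads $\epsilon<1/2$. By (10), the second coordinate of $\beta_k$ obeys $x_{k+1}=x_k+\frac12(cx_k-v)$, where $c\ge\gamma$ and $v>0$ depend on $k$. Starting from $\alpha_0=0$, it becomes negative and then diverges geometrically.

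So case 2 of Theorem 1 cannot be omitted, and the contraction asserted in [1] fails. The argument there replaces $\|K_+^{-1}\|$ by $1/\|K_+\|$.

### C. Analysis of Stabilized CCICP

The stabilized iterates stay in $[0,1]^n$, since (9) takes convex combinations entrywise. Their Lyapunov function is the dual objective

$$D(\beta)=\frac1n\sum_iH(\beta_i)+\frac12\langle\beta,Q\beta\rangle,\qquad H(b)=b\ln b+(1-b)\ln(1-b).$$

This is a Hopfield, or mean-field, energy, and convergence of descent dynamics for such energies is classical [22], [23]. The new part of the next theorem is the iteration count.

**Theorem 2.** *For every $K$, $y$ and $\lambda>0$, the GD version of stabilized CCICP under (7) converges to a stationary point of $F$. For $0<\delta\le1$,*

$$\#\{k\ge0:B\|\rho(\beta_k)\|_n>\delta\}\le\frac{240B^4\Lambda(\delta)}{\gamma\delta}.\tag{14}$$

*This count includes all $k$ with $\|\nabla F(\beta_k)\|_n>\delta$. For the SGD version, the expected count is at most $n$ times the right side of (14), and almost surely every limit point is stationary.*

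The factor $n$ is offset by the cost of a step, which is $O(n)$ for SGD and $O(n^2)$ for GD.

*Proof.* Let $D_k(\beta)=D(\beta)+\frac12\langle\beta-\beta_k,Q_-(\beta-\beta_k)\rangle$. Consider an inner step of size $a$ from $\beta$, with projection $S$. Put $z=Q_+\beta-Q_-\beta_k$.

The function $H(b)+z_ib$ is $4$-strongly convex and is minimized at $s(z_i)$. Moving a fraction $a$ of the way to this minimizer lowers it by at least $2a(2-a)(\beta_i-s(z_i))^2$. After adding the quadratic remainder, the step lowers $D_k$ by at least

$$a\big(4-2a-a\|Q_+\|/2\big)\|S(\beta-s(z))\|_n^2\ge2a\|S(\beta-s(z))\|_n^2.$$

With $\rho_k=\rho(\beta_k)$, we obtain

$$D(\beta_{k+1})\le D(\beta_k)-2\gamma\|S_{k,0}\rho_k\|_n^2-\frac{\bar\tau}2\|\beta_{k+1}-\beta_k\|_n^2.\tag{15}$$

In the GD version, (15) gives $\rho_k\to0$. Since $\|Q\beta_k\|_\infty\le B$, the iterates eventually lie in a compact subset of $(0,1)^n$. There $D$ is analytic, and $\nabla D(\beta)=H'(\beta)-H'(s(Q\beta))$ has norm at most a constant times $\|\rho(\beta)\|_n$. Lemma 6 gives convergence. The limit has $\rho=0$, so it is stationary for $F$.

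For the count, observe that $F(\beta)+D(\beta)$ is the average of the binary relative entropies $\mathrm{kl}(\beta_i\|\sigma_i)$, where $\sigma=s(Q\beta)$. If $\beta_i\ge\sigma_i$, convexity gives

$$\mathrm{kl}(\beta_i\|\sigma_i)\le\frac{\ln(1/\sigma_i)}{1-\sigma_i}(\beta_i-\sigma_i)\le\big(1+\ln(1/\sigma_i)\big)(\beta_i-\sigma_i).$$

Here $\ln(1/\sigma_i)\le B+1$, and the case $\beta_i<\sigma_i$ is symmetric. Hence $0\le F+D\le2B\|\rho\|_n$ on $[0,1]^n$.

Let $N_j$ count the indices with $\delta_j/2<B\|\rho_k\|_n\le\delta_j$. The corresponding intervals

$$[-D(\beta_k),\ -D(\beta_k)+2\gamma\|S_{k,0}\rho_k\|_n^2]$$

lie in $\mathcal V_2(\delta_j)$ and have disjoint interiors by (15). Their total length is at most $56B^2\delta_j\Lambda(\delta_j)$. For GD this gives $N_j\le112B^4\Lambda(\delta_j)/(\gamma\delta_j)$.

The range of $D$ has length at most $2B$, so at most $B^3/\gamma$ indices have $B\|\rho_k\|_n>1$. Summing as before proves (14).

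For SGD, the bounds on total length hold for every realization. The conditional mean of $\|S_{k,0}\rho_k\|_n^2$ is $\|\rho_k\|_n^2/n$, so taking expectations multiplies each count by $n$. Applying the result with $\delta=2^{-j}$ for all $j$ shows that $\rho_k\to0$ almost surely. ∎

## V. Worst-Case Instances

This section shows that both the factor $\delta^{-1}$ and a logarithmic power growing with $r$ are necessary. We build an objective with an almost stationary sphere and then engrave a long, shallow channel on it.

**Theorem 3.** *Fix $r\ge3$, $\xi>0$ and $\lambda>0$. There is a constant $B=B(r)$ such that, for all sufficiently small $\delta$, some instance has the following properties.*

1. *$|K_{ij}|\le\lambda B$, and $K$ has exactly $r$ nonzero eigenvalues, all below $-4n\lambda$.*
2. *For $T_k=1$ and any constant step $\gamma$ satisfying (7), CCICP-GD has a convergent run with $\|\beta_0\|_n\le1$ and*
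$$\|\nabla F(\beta_k)\|_n>\delta\qquad\text{for all } k\le\frac{(\ln(1/\delta))^{r-2-\xi}}{\gamma\delta}.$$

*The same holds for the GD version of stabilized CCICP.*

*Proof.* Constants depend only on $r$ and $\xi$, and $C_j$ may also depend on $j$. Let $\mathbb S$ be the unit sphere of $\mathbb R^r$, with uniform probability measure $\sigma$. Choose $a>0$ with $(r-2)/(1+2a)>r-2-\xi$, and put

$$N=\big\lfloor(\ln(1/\delta))^{1/(1+2a)}\big\rfloor,\qquad d=\lceil N^{1+a}\rceil.$$

*Step 1: A long channel.* Take a path of unit steps that visits each point of $\{1,\dots,N\}^{r-1}$ once, and round its corners in one fixed smooth way. Its length $t_{\max}$ is of order $N^{r-1}$.

Only finitely many local shapes occur. So for some $q_0>0$ independent of $N$, the normal discs of radius $2\sqrt{q_0}$ form an embedded tube. On this tube, let $t$ be the arc length of the foot point and $q$ the squared distance to it. All their derivatives of positive order are bounded independently of $N$. The vector $\nabla t$ is parallel to the path and $\nabla q$ is normal to it. For small $q_0$ we also have $\frac12\le\|\nabla t\|\le2$.

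Let $\mathcal T=\{q\le q_0,\ 1\le t\le t_{\max}-1\}$. Multiply $t/N$ by a smooth cutoff of fixed profile that equals $1$ near $\mathcal T$ and vanishes near the boundary of the tube. Shrink the picture by the factor $1/(2rN)$, and transfer it to a hemisphere by inverse stereographic projection, which is conformal. Extend the function evenly to $\mathbb S$ and call it $V$. Keeping the names $t$, $q$ and $\mathcal T$, we have $\|V\|_{C^j}\le C_jN^{r+j}$ and

$$c\le\|\nabla V\|\le C,\qquad \nabla V\perp\nabla q\qquad\text{on }\mathcal T.\tag{16}$$

On the tube, the first derivatives of $t$ and $q$ are $O(N)$ and their second derivatives are $O(N^2)$.

*Step 2: Realization by the logistic loss.* Let $V_j$ be the spherical harmonic component of $V$ of degree $j$. Odd components vanish. Put $\tilde V=\sum_{2\le j\le d}V_j$. By Sobolev embedding, for a sufficiently large fixed $J$ and all large $N$,

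$$\|\nabla V-\nabla\tilde V\|_\infty\le C_Jd^{\,r+1-J}N^{r+J}\le N^{-r}.\tag{17}$$

Also $\|V_j\|_\infty\le d^{\,C}$ for $j\le d$.

The Funk–Hecke and Rodrigues formulas [24, Ch. 2] state that, for $\omega\in\mathbb S$,

$$\int\ell(\omega^\top x/d)\,V_j(x)\,d\sigma(x)=\chi_jV_j(\omega),$$

where

$$\chi_j=\frac{\Gamma(r/2)}{\sqrt\pi\,(2d)^j\,\Gamma(j+\frac{r-1}2)}\int_{-1}^1\ell^{(j)}(v/d)(1-v^2)^{j+\frac{r-3}2}\,dv.$$

For even $j\ge2$, the partial fraction expansion of $\ell''(z)=1/(4\cosh^2(z/2))$ gives

$$\ell^{(j)}(z)=-(j-1)!\sum_{p\in2\mathbb Z+1}(z-i\pi p)^{-j}.$$

If $z$ is real, $|z|\le1/d$ and $j\le d$, each summand has argument within $1/\pi$ of that of $(-1)^{j/2}$. So $\ell^{(j)}$ has constant sign on $[-1/d,1/d]$. The terms $p=\pm1$ show that $|\ell^{(j)}|\ge4^{-j}$ there. Hence $|\chi_j|\ge d^{-Cd}$.

Put $\kappa=d^{-C'd}$ and $\psi=\kappa\sum_j\chi_j^{-1}V_j$, summing over even $j\in[2,d]$. For large $C'$ we have $|\psi|\le1$, and $\psi$ has mean zero. Let $\pi_1$ be the law of $x/d$ when $x$ has law $(1+\psi)\sigma$. Then

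$$\int\ell(\omega^\top x)\,d\pi_1(x)=\text{const}+\kappa\tilde V(\omega)\qquad(\omega\in\mathbb S).\tag{18}$$

*Step 3: The data.* Let $\pi_0$ be uniform on the sphere of radius $R_0$, and let $Z$ be its first coordinate. The function

$$f_0(w)=\int\ell(w^\top x)\,d\pi_0(x)-\tfrac12\|w\|^2$$

equals $\varphi(\|w\|)$, where $\varphi'(v)=\frac12\mathbb E[Z\tanh(vZ/2)]-v$. By continuity we can choose $R_0$ so that $\varphi'(1)=0$.

The function $\varphi'$ is strictly concave on $[0,\infty)$ and vanishes at $0$. Hence $\varphi''(0)>0>\varphi''(1)$. Together with $\varphi''>-1$, this gives

$$c_0:=\mathbb EZ^2>4,\qquad b:=-\varphi''(1)\in(0,1).$$

Set $\nu=C_2\delta/\kappa$, where $C_2$ is fixed in Step 5. Since $\ln(1/\kappa)=O(N^{1+a}\ln N)=o(\ln(1/\delta))$, for small $\delta$ we have

$$\nu\le\kappa N^{-r-1}.\tag{19}$$

Let $f_1(w)=\int\ell(w^\top x)\,d(\pi_1-\pi_0)(x)$. Its gradient is bounded by $2R_0$ and its Hessian by a constant.

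For a matrix $X$ with rows $x_1^\top,\dots,x_n^\top$, define

$$\Sigma=\frac{X^\top X}{n},\qquad f(w)=\frac1n\sum_i\ell(x_i^\top w)-\tfrac12\|w\|^2.$$

Choose points with $\|x_i\|\le R_0$ whose empirical measure is so close to $(1-\nu)\pi_0+\nu\pi_1$ that

$$\Sigma=c_0I+O(\nu),\qquad \nabla f=\nabla f_0+\nu\nabla f_1+O(\nu^2)\quad\text{on }\|w\|\le2.\tag{20}$$

Take any labels and put $K_{ij}=-\lambda y_iy_jx_i^\top x_j$. Then $Q=-XX^\top/n$, and property 1 holds with $B=R_0^2$.

In the variable $w=-X^\top\beta/n$, we have

$$F(\beta)=f(w),\qquad \nabla f(w)=X^\top\rho(\beta)/n,\qquad \nabla F(\beta)=-X\nabla f(w).$$

In particular, $\|\nabla F\|_n\ge\|\nabla f\|$. With $T_k=1$, CCICP-GD becomes $w_{k+1}=w_k-\gamma\Sigma\nabla f(w_k)$. The stabilized method becomes $w_{k+1}=w_k+\gamma\nabla f(w_k)$.

*Step 4: An orbit near the sphere.* Write $w=(1+e)\omega$ with $\omega\in\mathbb S$. Consider the shell $|e|\le C_1\nu$, where $C_1=(2R_0+2)/b$. There (20) gives

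$$\nabla f(w)=-be\,\omega+\nu\nabla f_1(\omega)+O(\nu^2).\tag{21}$$

By (18), the tangential part of $\nabla f_1(\omega)$ is $\kappa\nabla\tilde V(\omega)$. Put $\varsigma=c_0$ for CCICP-GD and $\varsigma=-1$ for the stabilized method. For $w_k$ in the shell,

$$\begin{aligned}e_{k+1}&=e_k+\gamma\varsigma\big(be_k-\nu\,\omega_k^\top\nabla f_1(\omega_k)\big)+O(\gamma\nu^2),\\ \omega_{k+1}&=\omega_k-\gamma\varsigma\nu\kappa\nabla\tilde V(\omega_k)+O(\gamma\nu^2).\end{aligned}\tag{22}$$

Let $\omega^\circ$ be the midpoint of the path.

For the stabilized method, (22) shows that the shell is invariant. The start $\beta_0=s(X\omega^\circ)\in[0,1]^n$ gives $w_0=\omega^\circ+\nabla f(\omega^\circ)$. This point lies in the shell and has $\omega_0=\omega^\circ+O(\nu)$.

For CCICP-GD, take $\omega_0=\omega^\circ$ and let $e_0$ range over $I_0=[-C_1\nu,C_1\nu]$. By (22), $e_k=\pm C_1\nu$ implies $\pm e_{k+1}\ge C_1\nu$. The intermediate value theorem gives nested closed intervals $I_k$ such that $e_0\mapsto e_k$ maps $I_k$ onto $I_0$. A point of their intersection gives an orbit that never leaves the shell. The corresponding run is $\beta_k=-X\Sigma^{-1}w_k$. It satisfies $\|\beta_k\|_n^2=w_k^\top\Sigma^{-1}w_k\le1$, so it converges by Theorem 1.

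*Step 5: Time in the channel.* Put $\Delta=\gamma\nu\kappa=C_2\gamma\delta$. By (17), (19) and (22),

$$\omega_{k+1}-\omega_k=-\Delta\big(\varsigma\nabla V(\omega_k)+O(N^{-r})\big).$$

While $\omega_k\in\mathcal T$, one step changes $t$ by $O(N\Delta)$. By the orthogonality in (16), it changes $q$ by only

$$O(N^{1-r}\Delta+N^2\Delta^2)=O(N^{1-r}\Delta).$$

Choose a small constant $c'>0$. By induction, for $k\le c'N^{r-2}/\Delta$, the coordinate $t$ moves by at most $t_{\max}/4$ and $q$ stays $O(1/N)$. So $\omega_k$ remains in $\mathcal T$.

During this time, (16), (17), (19) and (21) show that the tangential part of $\nabla f(w_k)$ has norm at least $c\nu\kappa/2$. This exceeds $\delta$ for $C_2=4/c$. Finally, by the choice of $a$, the number $c'N^{r-2}/(C_2\gamma\delta)$ exceeds the claimed number of iterations for small $\delta$. ∎

**Remark 3.** Along the CCICP-GD run above, the first inner step changes $\mathcal F_k$ by $O(\nu^2)$. Algorithm 1 of [1] stops its inner loop once this change is at most $\epsilon$. For any fixed $\epsilon>0$ and small $\delta$, that rule therefore selects $T_k=1$, and the lower bound applies to it.

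## VI. Conclusion

CCICP-GD needs no restriction on the inexact parameter, the regularization parameter or the spectrum for its limit points to be stationary. It converges exactly when the band test is never triggered, and its stabilized GD variant always converges. For fixed $B$ and bounded initial points, both have iteration counts of order at most $\delta^{-1}\log^r(1/\delta)$, uniformly in the sample size. The hard instances show that the power of $\delta$ is optimal and that, for $r\ge3$, the best power of the logarithm lies between $r-2$ and $r$. Its exact value is not determined here.
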